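# Learning Rate Transfer under μP without a Search Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing proofs of learning rate transfer for deep networks under μP minimize the loss over a fixed compact set of learning rates. We remove this restriction for linear multi-layer perceptrons (MLPs) of any depth. If the inputs span at least two dimensions, then from the second gradient step on, the optimal learning rate over the whole half-line approaches the set of infinite-width optima. Reusing it at any larger width costs $O_{\mathbb P}(n^{-1/2})$ in loss, with no uniqueness assumption. The result is sharp. After a single step on generic data, with probability bounded away from zero, the optimal learning rate is of order $\sqrt n$ and outperforms every bounded one. We determine exactly the depths, steps and datasets for which the global optimum transfers.

## 1 Introduction

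The Maximal Update Parametrization (μP) is used to tune the learning rate (LR) on a narrow network and reuse it on a wide one [1, 2]. Hayou [3] gave the first proof of this phenomenon, for linear MLPs trained with gradient descent (GD). That paper defines the optimal LR as a minimizer of the training loss over all $\eta>0$. Its main theorem [3, Theorem 3], however, concerns the minimizer over a compact set that does not depend on the width $n$. It also assumes that the limiting loss has a unique minimizer.

The difference matters. The loss is a polynomial in $\eta$ whose top coefficients vanish as $n\to\infty$. Such polynomials can have deep minima that drift to infinity and leave no trace in the limit. No convergence theorem on compact sets can exclude them.

We show that these minima exist and decide when they are global. With at least two trained layers, the one-step loss has, with positive probability, narrow valleys at $\eta\asymp\sqrt n$. They can be deeper than the valley seen at infinite width. Our main result is that a second step destroys all of them, unless the inputs are collinear. For all large $\eta$, the loss then grows doubly exponentially in the number of steps, uniformly in the width. This proves transfer of the global optimum. Our statement allows several limiting minimizers, and we show that this is necessary.

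Section 2 gives the definitions. Section 3 treats one step, and Section 4 treats any number of steps. The proofs are in the appendices.

### 1.1 Related work

**Infinite-width analysis.** Yang and Hu [1] constructed the μP limit. Chizat et al. [4] described it explicitly for deep linear networks and gave convergence rates. We use the Fock space description of large Gaussian matrices from free probability [5, 6].

**Hyperparameter transfer.** We take from [3] the view of the loss as a polynomial in $\eta$ and the expansion of one GD step over subsets of layers. Ghosh et al. [7] formalized fast transfer. Wen et al. [8] proved a central limit theorem for Tensor Programs and deduced $n^{-1/2}$ rates for the optimal LR of polynomial MLPs at a fixed step. Sakai and Imaizumi [9] treated $o(\sqrt n)$ steps for a linear network with one trained layer. Both works optimize the finite-width loss over a fixed compact interval. Our rates follow by similar local arguments. What is new here is the control of all LRs outside such an interval.

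**Large learning rates.** Crăciun and Ghoshdastidar [10] showed that, for a fixed large LR, GD on a linear network fails to converge from almost every initialization. This does not control an LR chosen after the initialization is drawn. Liang and Montúfar [11] found chaos and fractal convergence regions in matrix factorization. Two-step dynamics in other parametrizations are studied in [12, 13].

## 2 Setup and Definitions

We use the model of [3]:
$$f(x)=V^\top W_L\cdots W_1W_0x,\qquad \mathcal L=\frac1{2m}\sum_{i=1}^m(f(x_i)-y_i)^2 .$$
The entries of $W_0\in\mathbb R^{n\times d}$, $W_\ell\in\mathbb R^{n\times n}$ and $V\in\mathbb R^n$ are independent centered Gaussians with variances $d^{-1}$, $n^{-1}$ and $n^{-2}$. The matrices $W_1,\dots,W_L$ are trained by GD with learning rate $\eta$. The depth and the data are fixed. Let $K=(\langle x_i,x_j\rangle/d)_{ij}$ and $r=\operatorname{rank}K$. As in [3], **we assume $Ky\ne0$ throughout**.

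### 2.1 What is global LR transfer?

Let $\mathcal L_n^{(t)}(\eta)$ be the loss after $t$ steps. It is a nonnegative polynomial in $\eta$, and its coefficients converge to those of a deterministic polynomial $\mathcal L^{(t)}_\infty$. Set
$$\mathcal H_n^{(t)}=\operatorname*{argmin}_{\eta\ge0}\mathcal L_n^{(t)}(\eta),\qquad n\in\mathbb N\cup\{\infty\}.$$
The slope of $\mathcal L_\infty^{(t)}$ at $0$ is $-tL\,y^\top Ky/m^2<0$ [3]. Hence $\mathcal H^{(t)}_\infty$ is a finite nonempty subset of $(0,\infty)$.

**Definition 1 (Global LR transfer).** *Global transfer holds at step $t$ if $\sup_{\eta\in\mathcal H_n^{(t)}}\operatorname{dist}(\eta,\mathcal H_\infty^{(t)})\to0$ in probability.*

When $\mathcal H^{(t)}_\infty$ is a single point, this is LR transfer as defined in [3, Definition 2].

**Normalized coordinates.** Let the columns of $O\in\mathbb R^{d\times r}$ be an orthonormal basis of the span of the inputs. Put
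$$\tilde x_i=O^\top x_i/\sqrt d,\qquad U=\sqrt{d/n}\,W_0O,\qquad v=\sqrt n\,V.$$
The entries of $U$ and $v$ have variance $1/n$. We have $f(x_i)=w\cdot\tilde x_i$ with $w=U^\top W_1^\top\cdots W_L^\top v\in\mathbb R^r$, and
$$\mathcal L=\mathcal L_{\min}+\tfrac12(w-w_*)^\top\Sigma(w-w_*),\qquad \Sigma=\frac1m\sum_i\tilde x_i\tilde x_i^\top\succ0,$$
where $w_*$ is the least-squares solution. Since $(Ky)_i=m\,\tilde x_i^\top\Sigma w_*$, we have $w_*\neq0$. Moreover, $Ky$ is an eigenvector of $K$ exactly when $w_*$ is an eigenvector of $\Sigma$.

**Notation.** Write $g=\Sigma(w-w_*)$, $\bar g=-\Sigma w_*$ and $s=w\cdot g$. Let $J_{k\ell}=W_k\cdots W_{\ell+1}$, with $J_{\ell\ell}=I$, and
$$A_\ell=J_{\ell0}U,\quad G_\ell=A_\ell^\top A_\ell,\quad a_\ell=A_\ell g,\quad b_\ell=J_{L\ell}^\top v,\quad \beta_\ell=\|b_\ell\|^2 .$$
Then $\nabla_{W_\ell}\mathcal L=b_\ell a_{\ell-1}^\top$ and $a_\ell\cdot b_\ell=s$. One prime denotes a quantity after one GD step, and two primes denote it after two steps. Training does not change $G_0$ or $\beta_L$. Matrix norms are operator norms.

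## 3 The Global Optimum: Full Characterization at $t=1$

**Intuitive analysis.** At infinite width, one step moves $w$ along the line $\mathbb R\bar g$. At finite width, the interactions between layer updates have size $\eta/\sqrt n$. For $\eta\asymp\sqrt n$ they can cancel the motion along $\bar g$. At the same scale, the $n^{-1/2}$ fluctuations of the Gram matrices are amplified to order one. The predictor then travels along a randomly shifted line, which may pass closer to $w_*$.

**Results.** Define the strictly upper triangular $L\times L$ matrix $M$ by
$$M_{ij}=a_{j-1}^\top J_{j-1,i}\,b_i\qquad(i<j).$$
Its superdiagonal entries equal $s$. Let $N=(I+\eta M)^{-1}$ and $z=N\beta$, where $\beta=(\beta_1,\dots,\beta_L)^\top$.

**Lemma 1 (One GD step).** *For any weights,*
$$J'_{k\ell}=J_{k\ell}-\eta\sum_{\ell<i\le j\le k}N_{ij}\,J_{kj}b_j\,a_{i-1}^\top J_{i-1,\ell},\tag{1}$$
$$w'=w-\eta\sum_{i=1}^Lz_iG_{i-1}g,\qquad z_i=\beta_i-\eta\sum_{j>i}M_{ij}z_j.\tag{2}$$

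Below, a GOE matrix is a symmetric $r\times r$ matrix with independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ above it.

**Lemma 2 (Fluctuations at initialization).** *Set $G_{-1}=I$. Jointly in distribution,*
$$\sqrt n\,(G_\ell-G_{\ell-1})\to E_\ell\quad(0\le\ell<L),\qquad \sqrt n\,(w,M)\to(\chi,Z).$$
*The $E_\ell$ are independent GOE matrices. The pair $(\chi,Z)$ is centered Gaussian and independent of them, with $\chi\sim\mathcal N(0,I_r)$ and $Z_{i,i+1}=\zeta:=\chi\cdot\bar g$. If $L\ge3$, then $Z_{1L}$ has positive conditional variance given the other entries of $Z$.*

Put $\xi_i=(E_1+\dots+E_{i-1})\bar g$, so that $\xi_1=0$. With $\bar N(\sigma)=(I+\sigma Z)^{-1}$, define
$$Q_{k,\ell}(\sigma)=\sum_{k\le i\le j\le \ell}\bar N_{ij}(\sigma),\qquad Q=Q_{1,L},\qquad u(\sigma)=-\sigma\sum_{i\le j}\bar N_{ij}(\sigma)\,\xi_i .$$
The positive roots of the random polynomial $Q$ locate the valleys, and $u(\sigma)$ is the shift of the line. The least loss on the line $u+\mathbb R\bar g$ is
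$$\Phi(u)=\mathcal L_{\min}+\tfrac12(u-w_*)^\top\tilde\Sigma(u-w_*),\qquad \tilde\Sigma=\Sigma-\frac{\Sigma\bar g\bar g^\top\Sigma}{\bar g^\top\Sigma\bar g}.$$
In particular $\Phi(0)=\min\mathcal L_\infty^{(1)}$, which is attained only at $\eta^{(1)}_\infty=\|\bar g\|^2/(L\,\bar g^\top\Sigma\bar g)$.

**Theorem 1 (The global optimum at $t=1$).** *Let $L\ge2$ and $r\ge2$. Let $\Phi_*$ be the minimum of $\Phi(u(\sigma))$ over the positive roots of $Q$, with $\Phi_*=\infty$ if there are none. Put $p=\mathbb P(\Phi_*<\Phi(0))$.*

1. *$\min_{\eta\ge0}\mathcal L_n^{(1)}\to\min\{\Phi(0),\Phi_*\}$ in distribution.*
2. *The probability that $\mathcal H_n^{(1)}\subset[\sqrt n/\log n,\sqrt n\log n]$ tends to $p$. For every $\varepsilon>0$, the probability that $\mathcal H^{(1)}_n$ lies within $\varepsilon$ of $\eta_\infty^{(1)}$ tends to $1-p$.*
3. *$p>0$ if and only if $Ky$ is not an eigenvector of $K$. For $L=r=2$,*
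$$p=\frac1{2\pi}\arctan\big(\operatorname{dist}(w_*,\mathbb R\bar g)\big).$$

The proof is in Appendix A. For generic data, the compact interval in the one-step theorem of [3] therefore cannot be removed.

## 4 Global Learning Rate Transfer at any Step $t\ge2$

### 4.1 Understanding the difficulty

One expects GD to diverge when $\eta$ is large. Theorem 1 shows that tuning $\eta$ can cancel the leading term of the divergence. We must exclude such cancellations at every later step and every scale of $\eta$.

We use an escape region, a standard device in polynomial dynamics. Let $\rho_\ell=\max(1,\|W_\ell\|)$ for $1\le \ell\le L$, and put $\rho=\max_\ell\rho_\ell$ and $\Pi=\prod_\ell\rho_\ell$. Define
$$\Gamma=\frac{\rho^2}{\eta\|w\|^2}\quad\text{if }L=2,\qquad \Gamma=\frac{\rho^2\,\Pi}{\eta\|w\|^3}\quad\text{if }L\ge3.$$
When $\Gamma$ is small, the predictor is so large relative to the weights that no cancellation is possible.

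**Lemma 3 (Escape region).** *Let $L\ge2$. There are $C_0,\varepsilon_0>0$, depending only on $L,\Sigma,w_*$, with the following property. Suppose that $\beta_L$ and the eigenvalues of $G_0$ lie in $[\frac12,2]$, that $\eta,\|w\|\ge C_0$, and that $\Gamma\le\varepsilon_0$. Then $\|w'\|\ge\|w\|^{2L-1}$ and $\Gamma'\le\varepsilon_0$.*

**Lemma 4 (Two steps suffice).** *Let $L\ge2$ and $r\ge2$. For all $\varepsilon,\delta>0$ there is $R$ such that, for each $n\ge R$, with probability at least $1-\delta$, the first two steps give*
$$\|w''\|\ge\eta\quad\text{and}\quad\Gamma''\le\varepsilon\qquad\text{for all }\eta\ge R .$$

Lemma 4 is the core of the paper. Inside a valley of the first step, the coefficients of the second step satisfy an approximate three-term recursion. Two consecutive coefficients cannot both be small. They multiply two different directions in $\mathbb R^r$, so one scalar $\eta$ cannot cancel both contributions.

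### 4.2 Results

**Theorem 2 (Global LR transfer).** *Let $L\ge1$ and $r\ge2$.*

1. *For every $\delta>0$ there is $R$ such that, for each $n\ge R$, with probability at least $1-\delta$,*
$$\mathcal L_n^{(t)}(\eta)\ \ge\ \eta^{(2L-1)^{t-2}}\qquad\text{for all }\eta\ge R\text{ and all }t\ge2 .$$
*In particular, $\sup_{t\ge2}\sup\mathcal H_n^{(t)}=O_{\mathbb P}(1)$.*

2. *Global transfer holds at every fixed $t\ge2$. For any $\eta_n\in\mathcal H_n^{(t)}$ and any target widths $\tilde n\ge n$,*
$$\mathcal L^{(t)}_{\tilde n}(\eta_n)-\min_{\eta\ge0}\mathcal L_{\tilde n}^{(t)}(\eta)=O_{\mathbb P}(n^{-1/2}).$$

3. *If $\mathcal H_\infty^{(t)}=\{\eta_\infty\}$, then $\eta_n\to\eta_\infty>0$ in probability. If also $\partial_\eta^2\mathcal L_\infty^{(t)}(\eta_\infty)>0$, then $\eta_n-\eta_\infty=O_{\mathbb P}(n^{-1/2})$ and the loss gap in part 2 is $O_{\mathbb P}(n^{-1})$.*

The proof is in Appendix B. By part 2, with probability tending to one, the global minimizers coincide with the minimizers over any compact neighborhood of $\mathcal H_\infty^{(t)}$. Every distributional limit theorem for the latter thus holds for the former.

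The next result shows that the hypotheses $t\ge2$ and $r\ge2$ are sharp.

**Corollary 1 (Classification).** *Global transfer holds at step $t\ge1$ if and only if at least one of the following holds:*

- *$L=1$;*
- *$r\ge2$ and $t\ge2$;*
- *$r\ge2$ and $Ky$ is an eigenvector of $K$.*

Finally, convergence to a set cannot in general be improved to convergence to a point. The uniqueness assumption of [3] already fails for whitened inputs.

**Proposition 1 (Random selection among optima).** *Let $L=t=2$, $r\ge2$ and $\Sigma=I$. Then $\mathcal H_\infty^{(2)}$ consists of three points, and no choice of $\eta_n\in\mathcal H_n^{(2)}$ converges in probability to a constant.*

## 5 Discussion and Limitations

For linear MLPs, Corollary 1 settles when the infinite-width loss describes the true optimal LR. Our convergence is in probability, whereas [3] obtains almost sure convergence on compact sets. The bound on the optimal LR is uniform in $t$, but the rates are for fixed $t$. We do not prove that $\mathcal H_\infty^{(t)}$ is a single point for generic data. The proofs use linearity and the rank-one form of the gradients, so nonlinear activations, vector outputs and other optimizers need further ideas.

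## A Proofs for Section 3

### A.1 Proof of Lemma 1

Expand the product of the matrices $W_i-\eta b_ia_{i-1}^\top$. The term that takes the update at layers $i=i_1<\dots<i_q=j$ is
$$(-\eta)^qM_{i_1i_2}\cdots M_{i_{q-1}i_q}\;J_{kj}b_j\,a_{i-1}^\top J_{i-1,\ell}.$$
Summing over chains and using $N=\sum_{q\ge0}(-\eta M)^q$ gives (1). For (2), take $(k,\ell)=(L,0)$ and use $v^\top J_{Lj}b_j=\beta_j$. ∎

### A.2 Conventions and general position

Lemma 2 is proved in Appendix C. At initialization we also have $\beta_\ell\to1$ and $\|W_\ell\|\to2$ in probability. Apply Skorokhod's representation theorem to these finitely many statistics, and then draw the weights conditionally on them. This couples the widths so that all the convergences hold almost surely, without changing the law at any one width.

We fix a realization outside a null set. Each further null set that we discard is described by the limiting variables alone, so it does not depend on the choice of LRs.

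The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the realization and on the sequence $\eta=\eta_n$, but not on $n$. To prove a limit, it suffices to prove it along a further subsequence of any subsequence. We therefore assume that each of the finitely many scalar sequences we consider converges in $[-\infty,\infty]$.

**Lemma 5 (General position).** *Let $L\ge2$.*

*(a) Let $L\ge3$, and let $P$ be a polynomial with $P(0)\ne0$ whose coefficients are functions of the entries of $Z$ other than $Z_{1L}$. Then almost surely $P$ and $Q$ have no common positive root.*

*(b) Almost surely $\zeta\neq0$, and the positive roots of $Q$ are simple. None of them is a root of $Q_{1,k}$ for $k<L$, or of $Q_{k,L}$ for $k>1$. With positive probability, $Q$ has a positive root.*

*(c) Given $Z$, for each positive root $\sigma$, the vector $(\xi_2,\dots,\xi_{L-1},u(\sigma))$ is a nondegenerate Gaussian.*

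*Proof.* (a) We have $Q(\sigma)=\tilde Q(\sigma)-\sigma Z_{1L}$, where $\tilde Q$ does not involve $Z_{1L}$. Given the other entries, each positive root of $P$ is a root of $Q$ for exactly one value of $Z_{1L}$. By Lemma 2 that value has probability zero.

(b) For $L=2$, we have $Q=2-\sigma\zeta$ and $Q_{1,1}=Q_{2,2}=1$. For $L\ge3$, apply (a) to $Q-\sigma\partial_\sigma Q$, to $Q_{1,k}$ and to $Q_{k,L}$. In both cases $Q(0)=L$, and $Q(1)<0$ with positive probability.

(c) The increments $\xi_{i+1}-\xi_i$ are independent of each other and of $Z$, with covariance $\|\bar g\|^2I+\bar g\bar g^\top$. The coefficient of $\xi_L$ in $u(\sigma)$ is $-\sigma\ne0$. ∎

### A.3 The first step at a large learning rate

Unprimed quantities now refer to initialization. Put
$$\sigma_n=\eta/\sqrt n,\qquad S=\max(1,\sigma_n),\qquad\omega=1+\|w'\|,\qquad\gamma=G_0g=\bar g+O(n^{-1/2}).$$

**Lemma 6.** *Let $L\ge2$, $\eta\to\infty$ and $\sigma_n\to\sigma\in[0,\infty]$.*

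*(a) If $\sigma$ is not a positive root of $Q$, then $\omega\asymp\eta S^{L-1}$.*

*(b) If $\sigma$ is a positive root of $Q$, then*
$$w'=\alpha\gamma+u(\sigma)+o(1),\qquad\alpha=-\eta\sum_iz_i.\tag{3}$$
*Any prescribed real value of $\alpha$ is attained, for all large $n$, along some sequence $\sigma_n\to\sigma$.*

*Proof.* If $\sigma<\infty$, then $N\to\bar N(\sigma)$ and $\eta(G_{i-1}-G_0)g\to\sigma\xi_i$. So (2) gives (3), with $\sum_iz_i\to Q(\sigma)$. This proves (a) for finite $\sigma$.

If $\sigma=\infty$, then $\eta|s|\asymp S$ and $\eta M=O(S)$. Thus $z_1=(-\eta s)^{L-1}\beta_L+O(S^{L-2})$, and $z_i=O(S^{L-2})$ for $i\ge2$. This proves (a) in the remaining case.

As a function of $\sigma_n$, the sum $\sum_iz_i$ converges locally uniformly to $Q$, which changes sign at each positive root. The last claim follows from the intermediate value theorem. ∎

### A.4 Proof of Theorem 1

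The minimal loss is at most the initial loss, which is bounded. By Lemma 6(a), a sequence of minimizers has a subsequence along which either $\eta$ converges or $\sigma_n$ tends to a positive root $\sigma$.

In the first case $w'=-L\eta\bar g+o(1)$. The limiting loss is at least $\Phi(0)$, with equality exactly when $\eta\to\eta_\infty^{(1)}$. In the second case the limiting loss is at least $\Phi(u(\sigma))$, and Lemma 6(b) shows that this value can be attained. This proves part 1.

Since $r\ge2$, the quadratic $\Phi$ is not constant. By Lemma 5(c), $\Phi_*\ne\Phi(0)$ almost surely. If $\Phi_*<\Phi(0)$, only the second case can occur. If $\Phi_*>\Phi(0)$, only the first can occur. This proves part 2.

By Lemma 5(b,c), $p>0$ exactly when $\Phi(0)>\mathcal L_{\min}$. The kernel of $\tilde\Sigma$ is $\mathbb R\Sigma w_*$, so this means that $w_*$ is not an eigenvector of $\Sigma$.

For $L=r=2$, a positive root exists exactly when $\zeta>0$, and then $u=-2\xi_2/\zeta$. The coordinate of $u$ orthogonal to $\bar g$ is $2C$, where $C$ is standard Cauchy and independent of the sign of $\zeta$. Orient this coordinate so that its value at $w_*$ is $d_*=\operatorname{dist}(w_*,\mathbb R\bar g)$. Then $\Phi(u)<\Phi(0)$ means $|2C-d_*|<d_*$, that is, $0<C<d_*$. Hence $p=\frac12\cdot\frac1\pi\arctan d_*$. ∎

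## B Proofs for Section 4

### B.1 Proof of Lemma 3

We first give a condition under which the term that updates every layer dominates.

**Lemma 7 (Dominance).** *Consider any weights with $\beta_L,\|G_0\|\le2$ and $\kappa:=\eta|s|>0$. Suppose that, for some $\varepsilon\le1$ and all $q\ge1$ and $i$ for which the indices are in range,*
$$|M_{i,i+q+1}|\le\varepsilon|s|\kappa^q,\qquad\beta_{L-q}\le\varepsilon\kappa^q,\qquad\|G_q\|\le\varepsilon\kappa^q\qquad(q<L).$$
*Then $w'-w=(-\eta)^Ls^{L-1}\big(\beta_LG_0g+O(\varepsilon\|g\|)\big)$, with a constant depending only on $L$.*

*Proof.* By (2), $w'-w$ is the sum over chains $i_1<\dots<i_k$ of
$$(-\eta)^kM_{i_1i_2}\cdots M_{i_{k-1}i_k}\,\beta_{i_k}G_{i_1-1}g .$$
The full chain gives the main term. Any other chain omits $L-k\ge1$ layers, and its term has norm at most $4\varepsilon\eta^k|s|^{k-1}\kappa^{L-k}\|g\|$. ∎

We now prove Lemma 3. In this proof, constants depend only on $L,\Sigma,w_*$. For large $C_0$ we have $\|g\|\asymp\|w\|$ and $s\asymp\|w\|^2$. Since $\|w\|\le2\Pi$, we also have $\rho^2/\kappa\lesssim\Gamma$. Submultiplicativity gives
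$$\beta_{L-q},\ \|G_q\|\lesssim\rho^{2q},\qquad|M_{i,i+q+1}|\lesssim\|w\|\,\Pi\,\rho^{2q}.$$
The last entries exist only for $L\ge3$, and then
$$\frac{|M_{i,i+q+1}|}{s\kappa^q}\lesssim\Gamma\Big(\frac{\rho^2}{\kappa}\Big)^{q-1}.$$
So Lemma 7 applies with $\varepsilon\lesssim\Gamma$. For small $\varepsilon_0$ and large $C_0$, it gives $\|w'\|\asymp\eta^L\|w\|^{2L-1}$, and hence $\|w'\|\ge\|w\|^{2L-1}$.

Next, $\rho_\ell^2\lesssim\eta\|w\|^2\lesssim\eta\|w\|\Pi$, so
$$\rho_\ell'\le\rho_\ell+\eta\|b_\ell\|\|a_{\ell-1}\|\lesssim\eta\|w\|\Pi/\rho_\ell .$$
For $L=2$ this gives $\rho'\lesssim\eta\|w\|\rho$ and $\Gamma'\lesssim\Gamma/(\eta\|w\|)^2$.

For $L\ge3$ it gives $\rho'^2\Pi'\lesssim(\eta\|w\|)^{L+2}\Pi^{L+1}$. From $\Gamma\le1$ and $\rho^L\gtrsim\|w\|$ we get
$$\Pi^{L+1}\le(\eta\|w\|^3)^{L+1}\rho^{-2L-2}\lesssim\eta^{L+1}\|w\|^{3L+1}.$$
Therefore $\Gamma'\lesssim\eta^{2-L}\|w\|^{6-2L}\le1/\eta$. In both cases $\Gamma'\le\varepsilon_0$ once $C_0$ is large. ∎

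### B.2 Proof of Lemma 4

We use the conventions of Appendix A. We show that, almost surely, along every sequence of widths tending to infinity and every sequence $\eta\to\infty$,
$$\|w''\|/\eta\to\infty\qquad\text{and}\qquad\Gamma''\to0.\tag{4}$$
By contradiction, this yields an almost surely finite random threshold such that the two inequalities of the lemma hold whenever $n$ and $\eta$ exceed it. The lemma follows by taking a quantile of this threshold.

Let $\sigma_n\to\sigma\in[0,\infty]$. Since $N_{ij}=O(S^{j-i})$, formula (1) gives
$$\|J'_{k\ell}\|\lesssim\eta S^{k-\ell-1}\qquad(k>\ell).\tag{5}$$
We also have $\|g'\|\lesssim\omega$, $|s'|\lesssim\omega^2$ and
$$\rho''_\ell\lesssim\eta+\eta\|b'_\ell\|\|a'_{\ell-1}\|.\tag{6}$$

#### Step 1: the case $\omega^3/(\eta^2S^{L-1})\to\infty$

Here $\omega^2/\eta\to\infty$, $\|g'\|\asymp\omega$, $s'\asymp\omega^2$ and $\kappa'\asymp\eta\omega^2$. Either $S$ is bounded or Lemma 6(a) applies. So $S\lesssim\omega$ and $\eta S^{L-1}\lesssim\eta+\omega$.

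By (5), $|M'_{i,i+q+1}|\lesssim\eta^3\omega S^{L+2q-3}$, and $\beta'_{L-q},\|G_q'\|\lesssim\eta^2S^{2q-2}$. Thus
$$\frac{|M'_{i,i+q+1}|}{s'\kappa'^q}\lesssim\frac{\eta^2S^{L-1}}{\omega^3}\Big(\frac{S^2}{\eta\omega^2}\Big)^{q-1}\to0,\qquad
\frac{\beta'_{L-q}+\|G'_q\|}{\kappa'^q}\lesssim\frac\eta{\omega^2}\Big(\frac{S^2}{\eta\omega^2}\Big)^{q-1}\to0 .$$
Lemma 7 gives $\|w''\|\asymp\eta^L\omega^{2L-1}$.

For $L=2$, (6) gives $\rho''\lesssim\eta^2\omega$, so $\Gamma''\lesssim\eta^{-1}\omega^{-4}$. For $L\ge3$, it gives $\rho''\lesssim\eta^3S^{L-1}\omega\lesssim\eta^3\omega+\eta^2\omega^2$, so
$$\Gamma''\le\frac{(\rho'')^{L+2}}{\eta\|w''\|^3}\lesssim\eta^5\omega^{5-5L}+\eta^{3-L}\omega^{7-4L}\to0 .$$
This proves (4) in this case.

#### Step 2: the second step inside a valley

By Lemma 6(a), it remains to treat the case where $\sigma$ is a positive root of $Q$ and $\omega\lesssim\eta^{2/3}$. Then $\eta\asymp\sqrt n$ and $N\to\bar N(\sigma)$. We omit the argument $\sigma$ from $\bar N$, $Q_{k,\ell}$ and $u$. Define
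$$\tau=\gamma\cdot g',\qquad T=1+\eta|\tau|,\qquad D=(\eta^3T)^{1/2}.$$
If $\omega\to\infty$, then (3) gives $|\tau|\asymp|\alpha|\asymp\omega$, so $T\asymp\eta\omega$. In all cases $\omega\lesssim T\lesssim\eta\omega$, and $\omega=o(T)$ if $T\to\infty$.

Steps 3 and 4 will prove
$$\Delta:=\|w''-w'\|/\eta\ \gtrsim\ \eta TD^{L-2}/\omega.\tag{7}$$
We first compute the ingredients of (2) for the second step.

Since $\eta(G_{i-1}-G_0)g=O(1)$, formula (1) gives $A'_k=-\eta p_k\gamma^\top+O(1)$ for $k\ge1$, with bounded vectors $p_k$ and $p_1=b_1$. In particular $\|a'_k\|\lesssim T$. Put $h_k=b_k\cdot a'_k$, so that $h_L=s'$. Again by (1),
$$h_k=w\cdot g'-\sum_{1\le i\le j\le k}N_{ij}\beta_j\big(\eta\tau+\eta\,g'^\top(G_{i-1}-G_0)g\big).\tag{8}$$
Since $G'_kg'=A_k'^\top a'_k$, formula (2) becomes
$$\frac{w'-w''}\eta=z_1'\,G_0g'+z'_2\big(-\eta h_1\gamma+O(T)\big)+\sum_{i\ge3}z'_i\big(O(\eta T)\,\gamma+O(T)\big).\tag{9}$$

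For $2\le k\le L$, let $q_k=\|\bar g\|^2Q_{k,L}$, which is nonzero by Lemma 5(b). Formula (1) gives
$$a_{k-1}\cdot b'_{k-1}=s-\eta\sum_{k\le i\le j\le L}N_{ij}\beta_j\|a_{i-1}\|^2=-\eta\,(q_k+o(1)).$$
Hence, for $2\le k\le L-1$,
$$M'_{k-1,k+1}=a_k'^\top\big(W_k-\eta b_ka_{k-1}^\top\big)b'_{k-1}=\eta^2\big(q_kh_k+o(T)\big).$$
By (5), $M'_{ij}=O(\eta^2T)$ for $j\ge i+2$, and $\beta'_j=O(\eta^2)$. The recursion in (2) therefore reads, for $2\le k\le L-1$,
$$z'_{k-1}=-\eta s'z'_k-\eta^3\big(q_kh_k+o(T)\big)z'_{k+1}+O\Big(\eta^2+D^2\sum_{j\ge k+2}|z_j'|\Big).\tag{10}$$
Since $b'_{L-1}=b_{L-1}-\eta\beta_La_{L-1}$, its starting values are
$$z_L'=1+o(1),\qquad z'_{L-1}=\eta^2\big(\|\bar g\|^2+o(1)\big)-\eta s'\beta_L.\tag{11}$$

#### Step 3: proof of (7) when $T\to\infty$

By (8), $h_k=-\eta\tau(Q_{1,k}+o(1))$. So $|h_k|\asymp T$ for $k<L$, by Lemma 5(b). Also $\eta|s'|\lesssim D$. This is clear if $\omega$ is bounded. Otherwise it follows from $D\asymp\eta^2\omega^{1/2}$ and $\omega\lesssim\eta^{2/3}$.

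Let $\nu_k=|z'_k|+D|z'_{k+1}|$, so that $\nu_{L-1}\gtrsim D$. We claim that $\nu_{k-1}\asymp D\nu_k$ for $2\le k\le L-1$. By downward induction, $\nu_k\gtrsim D$ and $|z'_j|\lesssim\nu_k/D^2$ for $j\ge k+2$. So (10) gives
$$\begin{pmatrix}z'_{k-1}\\Dz'_k\end{pmatrix}=D\begin{pmatrix}-\eta s'/D&-q_kh_k/T\\1&0\end{pmatrix}\begin{pmatrix}z'_k\\Dz'_{k+1}\end{pmatrix}+o(D\nu_k).$$
The matrix is bounded, and its determinant is bounded away from zero. This proves the claim. Consequently
$$\nu_1\gtrsim D^{L-1},\qquad|z'_j|\lesssim\nu_1/D^2\quad(j\ge3).$$

Let $P_x$ denote the orthogonal projection onto $x^\perp$. We distinguish two cases.

*Case (i): $\|P_\gamma G_0g'\|\gtrsim1$.* Projecting (9) onto $\gamma^\perp$ and onto $\gamma$ gives
$$|z_1'|\lesssim\Delta+T|z_2'|+T\nu_1/D^2,\qquad \eta T|z'_2|\lesssim\Delta+\omega|z_1'|+\eta T\nu_1/D^2 .$$
Substitute the first inequality into the second, and use $\omega=o(\eta)$. This yields
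$$|z_2'|\lesssim\frac{\omega\Delta}{\eta T}+\frac{\nu_1}{D^2},\qquad\text{and then}\qquad|z'_1|\lesssim\Delta+\frac{T\nu_1}{D^2}.$$
Hence $\nu_1\lesssim\Delta\big(1+D\omega/(\eta T)\big)+o(\nu_1)$. Since $D\omega/(\eta T)=\omega\sqrt{\eta/T}\gtrsim1$, we obtain (7).

*Case (ii): $P_\gamma G_0g'\to0$.* Since $\alpha=o(\sqrt n)$ and $G_0=I+O(n^{-1/2})$, formula (3) gives
$$P_\gamma G_0g'=P_{\bar g}(\alpha\Sigma\bar g+\Sigma u)+o(1).$$
Almost surely $P_{\bar g}\Sigma u\ne0$, by Lemma 5(c) and $r\ge2$. So in this case $P_{\bar g}\Sigma\bar g\neq0$ and $\alpha$ is bounded. Thus $\omega$ is bounded and $g'\to c\bar g$ for some real $c$. By (3),
$$u\in(1-c)w_*+\mathbb R\bar g .$$
For any value of $c$ determined by $Z$, this event is null by Lemma 5(c). We may therefore exclude finitely many such values. In particular $c\ne0$, so $T\asymp\eta$ and $D\asymp\eta^2$.

Put $\theta=\eta^2\|\bar g\|^2$ and $\pi_k=Q_{1,k}Q_{k,L}$. By (10) and (11), $z'_k/\theta^{L-k}\to\hat z_k$, where
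$$\hat z_L=\hat z_{L-1}=1,\qquad\hat z_{k-1}=c\,\pi_k\hat z_{k+1}.$$
The right side of (9) equals $\theta^{L-1}\big(c(\hat z_1+\hat z_2)\bar g+o(1)\big)$, and
$$\hat z_1+\hat z_2=\prod_{\substack{2\le k<L\\k\text{ even}}}c\pi_k+\prod_{\substack{2\le k<L\\k\text{ odd}}}c\pi_k .$$
We check that this sum is almost surely nonzero.

- For $L=2$ it equals $2$.
- For even $L\ge4$, it is $c^{L/2-1}$ times a polynomial in $\sigma$ that is positive at $0$ and does not involve $Z_{1L}$. Lemma 5(a) applies.
- For odd $L$, the first product has one more factor than the second, and every $\pi_k$ in them is nonzero. The sum vanishes for just one nonzero $c$. This value is determined by $Z$, so we may exclude it.

Hence $\Delta\asymp\eta^{2L-2}$, which is (7).

#### Step 4: proof of (7) when $T$ is bounded

Now $\omega$ is bounded, $D\asymp\eta^{3/2}$, and $\eta\tau\to\vartheta$ for some real $\vartheta$. We must show that $\Delta\gtrsim\eta^{3L/2-2}$.

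Since $\tau\to0$, formula (3) gives $g'\to g^\circ:=\tilde\Sigma(u-w_*)$. This vector is orthogonal to $\bar g$ and is almost surely nonzero. By (8),
$$h_k\to\bar h_k=-\sum_{1\le i\le j\le k}\bar N_{ij}\,(\vartheta+\sigma\,\xi_i\cdot g^\circ).\tag{12}$$
Induction in (10) and (11) gives
$$z'_{L-2j}=\eta^{3j}(e_j+o(1)),\qquad z'_{L-2j-1}=\eta^{3j+2}(f_j+o(1)),$$
where $e_0=1$, $f_0=\|\bar g\|^2$, and
$$e_j=-\bar h_Lf_{j-1}-q_{L-2j+1}\bar h_{L-2j+1}\,e_{j-1},\qquad f_j=-q_{L-2j}\bar h_{L-2j}\,f_{j-1}.$$
Let $e=e_{\lfloor(L-1)/2\rfloor}$ and $f=f_{\lfloor L/2\rfloor-1}$ be the last terms of the two sequences.

For odd $L$, the right side of (9) is $\eta^{3(L-1)/2}\big(e\,g^\circ-\bar h_1f\,\bar g+o(1)\big)$.

For even $L$, it is $\eta^{3L/2-1}(f g^\circ+o(1))$. Its projection orthogonal to $G_0g'$ is $\eta^{3L/2-2}(-\bar h_1e\,\bar g+o(1))$.

Put $F=e$ for odd $L$ and $F=\bar h_1e$ for even $L$. The expansions above prove (7) unless
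$$\bar h_k=0\ \text{ for some }k\le L-2\text{ with }k\equiv L\ (\mathrm{mod}\ 2),\qquad\text{and}\qquad F=0.\tag{13}$$

We show that, almost surely, (13) holds for no real $\vartheta$. Condition on $Z$, and fix the root $\sigma$ and the index $k$.

First, $(\xi_i\cdot g^\circ)_{2\le i\le L}$ has a density on $\mathbb R^{L-1}$. Indeed, $u\cdot g^\circ=u^\top\tilde\Sigma(u-w_*)$ is a nonconstant polynomial of a nondegenerate Gaussian, so it has a density. Given $u$, the vector $(\xi_i\cdot g^\circ)_{2\le i<L}$ is a nondegenerate Gaussian, by Lemma 5(c). These variables thus have a joint density. Replacing $u\cdot g^\circ$ by $\xi_L\cdot g^\circ$ is an invertible linear change of variables.

Next, the linear map (12) from $\big(\vartheta,(\xi_i\cdot g^\circ)_{i\ge2}\big)$ to $\bar h\in\mathbb R^L$ is triangular and invertible. The coefficient of $\vartheta$ in $\bar h_k$ is $-Q_{1,k}\ne0$. So exactly one $\vartheta$ gives $\bar h_k=0$, and the resulting vector $\bar h$ has a density on the hyperplane $\{\bar h_k=0\}$.

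Finally, $F$ is a polynomial in $\bar h$ that does not vanish identically on this hyperplane. At $\bar h_L=0$ it is a nonzero multiple of $\prod_{j\not\equiv L\ (\mathrm{mod}\ 2)}\bar h_j$, which does not involve $\bar h_k$. Hence (13) is a null event, and (7) holds.

#### Step 5: entering the escape region

By (7) and $\omega\lesssim\min(T,\eta)$,
$$\|w''\|\gtrsim\eta^2TD^{L-2}/\omega\gtrsim\eta^2.$$
By (6), $\rho''_1\lesssim\eta^2\omega$ and $\rho''_L\lesssim\eta T$, while $\rho''_\ell\lesssim\eta^2T$ for all $\ell$.

For $L=2$ we get $\rho''\lesssim\eta^2\omega$, and so
$$\Gamma''\lesssim\omega^4/(\eta T^2).$$
For $L\ge3$ we get $(\rho'')^2\Pi''\lesssim\eta^{2L+3}T^{L+1}\omega$, and so
$$\Gamma''\lesssim\omega^4(\eta^5T)^{-(L-2)/2}\le\omega^4(\eta^5T)^{-1/2}.$$
If $\omega$ is bounded, both bounds tend to zero. Otherwise $T\asymp\eta\omega$, and they are of order $\omega^2/\eta^3$ and $\omega^{7/2}/\eta^3$. These tend to zero because $\omega\lesssim\eta^{2/3}$. This proves (4). ∎

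### B.3 Proof of Theorem 2

*Part 1.* For $L=1$, formula (2) gives $w'-w_*=(I-\eta\beta_1G_0\Sigma)(w-w_*)$. With probability tending to one, each step multiplies $\|w-w_*\|$ by at least $c\eta-1$, for a constant $c>0$, and initially $\|w-w_*\|\ge\|w_*\|/2$. So $\mathcal L_n^{(t)}(\eta)\ge\eta$ for all large $\eta$ and all $t\ge1$. This argument works for every $r\geq 1$.

For $L\ge2$, apply Lemma 4 with $\varepsilon=\varepsilon_0$, and then apply Lemma 3 repeatedly. Its conditions on $\beta_L$ and $G_0$ hold with probability tending to one. We get $\|w^{(t)}\|\ge\eta^{(2L-1)^{t-2}}$ for all $t\ge2$ and $\eta\ge R$. The loss is at least $\|w\|$ when $\|w\|$ is large, which gives the stated bound.

Finally, $\mathcal L_n^{(t)}(0)$ does not depend on $t$ and converges in probability to a constant. The bound on the minimizers follows.

*Part 2.* By part 1 we can choose $R$ so that, with probability arbitrarily close to one for large $n$, the sets $\mathcal H^{(t)}_n$, $\mathcal H^{(t)}_{\tilde n}$ and $\mathcal H^{(t)}_\infty$ lie in $[0,R]$. By Lemma 8(b) below, $\mathcal L_n^{(t)}\to\mathcal L_\infty^{(t)}$ uniformly on $[0,R]$ in probability. Outside any neighborhood of $\mathcal H_\infty^{(t)}$, the limiting loss exceeds its minimum by a positive constant. This gives global transfer. The loss gap is at most
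$$2\sup_{[0,R]}\big|\mathcal L_n^{(t)}-\mathcal L_{\tilde n}^{(t)}\big|=O_{\mathbb P}(n^{-1/2}).$$

*Part 3.* Convergence follows from part 2. Suppose the second derivative is positive. By Lemma 8(b), with probability tending to one, $\partial^2_\eta\mathcal L_n^{(t)}$ is bounded above and below by positive constants near $\eta_\infty$. Also $\partial_\eta\mathcal L_n^{(t)}(\eta_\infty)=O_{\mathbb P}(n^{-1/2})$. The mean value theorem gives $\eta_n-\eta_\infty=O_{\mathbb P}(n^{-1/2})$. The same holds at width $\tilde n$. A Taylor expansion of $\mathcal L^{(t)}_{\tilde n}$ at its minimizer gives the $O_{\mathbb P}(n^{-1})$ gap. ∎

### B.4 Proof of Corollary 1

For $L=1$, the preceding proof applies to all $t,r\ge1$. For $L,r\ge2$, the claim follows from Theorems 1 and 2.

Let $L\ge2$ and $r=1$. With positive probability, $Q$ has a positive root $\sigma$. By Lemma 6(b), there are two sequences $\sigma_n\to\sigma$ that place the scalar $w'$ on opposite sides of $w_*$. Between them lies an LR $\eta\sim\sigma\sqrt n$ with $w'=w_*$. The gradient then vanishes, so this LR is a global minimizer at every step $t\ge1$. Hence global transfer fails. ∎

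### B.5 Proof of Proposition 1

Let $\lambda=\|w_*\|^2$. For $L=2$,
$$b'_1=b_1-\eta\beta_2a_1,\qquad G_1'=G_1-\eta(w\gamma^\top+\gamma w^\top)+\eta^2\beta_1\gamma\gamma^\top .$$
As $n\to\infty$, formula (2) gives $w'\to2\eta w_*$ and $z_1'\to\bar z:=1+(3-4\eta)\eta^2\lambda$. It then gives
$$w''-w_*\to(2\eta-1)\,\psi(\eta)\,w_*,\qquad\psi(\eta)=1-2\eta+4\lambda\eta^3(\eta-1).$$
We have $\psi(0)>0$, $\psi(\frac12)<0$ and $\psi(1)<0$. By Descartes' rule of signs, $\psi$ has exactly two positive roots, $\eta_-<\frac12$ and $\eta_+>1$, and both are simple. Thus $\mathcal H^{(2)}_\infty=\{\eta_-,\frac12,\eta_+\}$.

Let $P$ be the projection onto $w_*^\perp$, and put
$$\mathsf a=PE_0w_*,\qquad\mathsf b=P(E_0+E_1)w_*,\qquad\mathsf c=P\chi.$$
This triple is a nondegenerate Gaussian on $(w_*^\perp)^3$. Expanding (2) to first order gives, locally uniformly in $\eta$,
$$\sqrt n\,Pw'\to(1-2\eta)\mathsf c+\eta(\mathsf a+\mathsf b),$$
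and $\sqrt n\,Pw''\to\Lambda(\eta)$, where
$$\Lambda(\eta)=(1-\eta-\eta\bar z)\big[(1-2\eta)\mathsf c+\eta(\mathsf a+\mathsf b)\big]-\eta(2\eta-1)\big[(\bar z+\eta^2\lambda)\mathsf a+\mathsf b+\eta(1-\eta)\lambda\,\mathsf c\big].$$

Near each of the three simple zeros, the component of $w''-w_*$ along $w_*$ vanishes for some LR. So the least loss near such a zero $\eta_0$ is $\mathcal L_{\min}+(\|\Lambda(\eta_0)\|^2+o(1))/(2n)$. By Theorem 2, the global minimum is the smallest of these three values with probability tending to one.

Now $\Lambda(\frac12)=-\lambda(\mathsf a+\mathsf b)/16$. In $\Lambda(\eta)$, the coefficients of $\mathsf a$ and $\mathsf b$ differ by $4\lambda\eta^3(\eta-1)(2\eta-1)$, which is nonzero at $\eta_\pm$. Hence there is a triple with $\Lambda(\frac12)=0$ and both $\Lambda(\eta_\pm)\ne0$. There is another with $\Lambda(\eta_-)=0$ and $\Lambda(\frac12)\ne0$. Neighborhoods of both triples have positive probability. So, with probabilities bounded away from zero, the optimum lies near $\frac12$ in one event and near $\{\eta_-,\eta_+\}$ in another. ∎

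## C Technical Lemmas

A *word* is a finite product of the initial matrices $W_\ell$ and $W_\ell^\top$, $1\le\ell\le L$. We use the following classical consequence of Wick's formula (see [5, 6]). For a fixed word $B$,
$$n^{-1}\operatorname{Tr}B=\varphi(B)+O_{\mathbb P}(n^{-1/2}),\qquad\varphi(B)=\langle\Omega,\hat B\Omega\rangle .$$
Here $\Omega$ is the vacuum of the full Fock space over orthonormal vectors $\mathbf e_\ell,\mathbf f_\ell$. The operator $\hat B$ is obtained by replacing $W_\ell$ by $c(\mathbf e_\ell)+c(\mathbf f_\ell)^*$ and $W_\ell^\top$ by its adjoint, where $c(\cdot)$ is a creation operator. Equivalently, $\varphi(B)$ counts the noncrossing pairings that match each $W_\ell$ with a $W_\ell^\top$. For real matrices, as for complex ones, all other pairings contribute $O(1/n)$ to the mean, and the variance is $O(n^{-2})$.

**Lemma 8 (Bounded learning rates).** *Let $Y=[U\ v]\in\mathbb R^{n\times(r+1)}$.*

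*(a) For every word $B$, $\;Y^\top BY=\varphi(B)I+O_{\mathbb P}(n^{-1/2})$.*

*(b) For fixed $t$ and $R$, $\;\|\mathcal L_n^{(t)}-\mathcal L_\infty^{(t)}\|_{C^2[0,R]}=O_{\mathbb P}(n^{-1/2})$.*

Estimates of this kind appear in [4, 8]. We include the short proof.

*Proof.* (a) Given $B$, the matrix $Y^\top BY$ has mean $n^{-1}\operatorname{Tr}(B)\,I$, and its entries have variance at most $2\|B\|^2/n$. Also $\|B\|=O_{\mathbb P}(1)$.

(b) By induction on $t$, the matrix $W_\ell^{(t)}-W_\ell^{(0)}$ is a finite sum of terms $c\,(B_1x_1)(B_2x_2)^\top$. Here $B_1,B_2$ are words and $x_1,x_2$ are columns of $Y$. The scalar $c$ is a polynomial, not depending on $n$, in $\eta$ and finitely many entries of matrices $Y^\top BY$. So $\mathcal L_n^{(t)}$ is such a polynomial as well. By (a), each of its finitely many coefficients in $\eta$ converges at rate $O_{\mathbb P}(n^{-1/2})$. ∎

**Proof of Lemma 2.** Given the earlier layers, the rows of $\sqrt nA_\ell$ are independent $\mathcal N(0,G_{\ell-1})$ vectors. Hence
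$$\sqrt n\,(G_\ell-G_{\ell-1})=G_{\ell-1}^{1/2}E_{\ell,n}G_{\ell-1}^{1/2},$$
where the $E_{\ell,n}$ are independent centered and rescaled Wishart matrices. They converge to independent GOE matrices by the central limit theorem, and $G_{\ell-1}\to I$.

Next, $w=A_L^\top v$ and $M_{ij}=v^\top B_{ij}Ug$, where
$$B_{ij}=J_{Li}\,J_{j-1,i}^\top\,J_{j-1,0}$$
is a word of length $L+2(j-i-1)$. By Lemma 8(a), replacing $g$ by $\bar g$ changes $M_{ij}$ by $O_{\mathbb P}(1/n)$. After this replacement, $\sqrt n\,(w,M)$ is exactly centered Gaussian given $U,W_1,\dots,W_L$. Its conditional covariance converges in probability to a deterministic limit, by Lemma 8(a). Conditional characteristic functions then give the joint convergence and the independence from the $E_\ell$. The covariance of $\chi$ is $\lim G_L=I$, and
$$\operatorname{Cov}(Z_{ij},Z_{k\ell})=\|\bar g\|^2\,\langle\hat B_{ij}\Omega,\hat B_{k\ell}\Omega\rangle .$$

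If $B$ has length $k$, then $\hat B\Omega$ has a nonzero component of tensor degree $k$, obtained by taking the creation operator in every letter. It has no component of higher degree. For $L\ge3$, the word $B_{1L}$ is strictly longer than every other $B_{ij}$. So $\hat B_{1L}\Omega$ is not in the span of the other vectors $\hat B_{ij}\Omega$. This says that $Z_{1L}$ has positive conditional variance given the other entries. ∎
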